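\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}

\title{The conservatism of convex design for discrete-time LTI systems with time-varying input delays: a square-root law in the number of inputs, up to a logarithm of the delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares convex design with the best possible controller for a discrete-time LTI plant whose state is measured and whose $m$ inputs share an unknown delay that varies arbitrarily in $[d_m,d_M]$. Let $D=d_M-d_m\geq1$. We prove that if any causal controller, possibly nonlinear and time-varying, stabilizes the plant uniformly in the delay, then a single linear matrix inequality yields a predictor feedback, with a quadratic Lyapunov-Krasovskii functional, for the interval that starts at $d_m$ and has length $\lfloor D/(200\sqrt{m+\ln(d_M/D)})\rfloor$. The order $\sqrt m$ cannot be improved. For every $D$ there is a plant with $O(D^2)$ inputs and $\ln d_m=O(D)$ that a linear periodic controller stabilizes on $[d_m,d_m+D]$, while no LTI controller admits a quadratic functional with constant matrices even on $[d_m,d_m+1]$. For a second plant, with $O(D^4)$ inputs, a nonlinear controller handles $[d_m,d_m+D]$, while no LTI controller of any finite order is stabilizing on $[d_m,d_m+1]$.

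\medskip
\noindent\emph{Key words:} Time-varying delays; Stabilization; Discrete-time systems; Dissipativity-based control; Fundamental limitations.
\end{abstract}

\section{Introduction}

Design conditions for unstable plants with a time-varying input delay are usually ranked by the length of the delay interval that they certify. They come from quadratic Lyapunov-Krasovskii functionals (LKFs) \citep{Fridman}, from small-gain arguments \citep{KaoLincoln}, or from exact or truncated predictors \citep{KarafyllisKrstic,YoonLin}; a recent example is \cite{Talitckii}. \cite{LimaMadeira} used dissipativity to obtain linear matrix inequalities (LMIs) for static gains, and argued that their design loses little with respect to the corresponding analysis test. They also pointed out that convex conditions which are both necessary and sufficient are missing even when the whole state is measured. This leaves open how far a convex design is from what feedback can actually achieve.

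For an unknown \emph{constant} delay, such limits have been studied in continuous time. \cite{MiddletonMiller} bounded the delay margin achievable by linear time-invariant (LTI) controllers, whereas periodic controllers can achieve any margin \citep{MillerDavison}. Lower bounds based on analytic interpolation are given in \cite{QiZhuChen,Ringh}, and the former also covers time-varying delays.

Two sources of conservatism are known from related problems. In the analysis of a given switched system, quadratic functions can lose the square root of the state dimension \citep{AndoShih}. In design, nonlinear feedback can succeed where linear feedback fails, for parametric uncertainty \citep{BlanchiniMegretski,Shakouri} and for a different model of switching delays \citep{Jungers}. These results do not quantify the loss when the plant is known, the only uncertainty is one scalar delay, and the controller is free.

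We determine this loss for plants with measured state, up to a logarithmic term. Theorem~\ref{thm:design} gives a dissipativity-based LMI of the order of the plant, built from standard ingredients. Theorem~\ref{thm:converse} is its converse: against all causal controllers, and apart from rounding, the LMI loses at most a factor $200\sqrt{m+\ln(1+d_m)}$ in the length of the delay interval. Here $m$ is the number of inputs and $d_m$ is the minimum delay. Neither the order of the plant nor its matrices enter this factor. Theorem~\ref{thm:examples} shows that a loss of order $\sqrt m$ occurs for every method that returns an LTI controller with a constant quadratic LKF. It also shows that LTI control itself can lose a factor of order $m^{1/4}$, however stability is certified. The plants in these examples have many inputs and a long minimum delay. To our knowledge, neither the converse nor the two separations were available before.

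\textbf{Notation.} $\mathbb S_n^+$ is the set of real symmetric positive definite matrices of order $n$, and $\prec$, $\preceq$ are the usual matrix orders. The Euclidean norm is $|x|$, and $|x|_P^2=x^*Px$. The forward difference of $V$ is $\Delta V(k)=V(k+1)-V(k)$. For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$ and $X^+=\max(X,0)$. Arguments of complex numbers lie in $(-\pi,\pi]$. The constants in $O(\cdot)$ are absolute.

\section{Problem formulation}

We study the plant
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k-d(k)),\qquad 1\leq d_m\leq d(k)\leq d_M,
\end{equation}
with $x(k)\in\reals^n$, $u(k)\in\reals^m$ and $(A,B)$ stabilizable. The integer sequence $d(k)$ is arbitrary within its known bounds. We call $\tau=d_m$ the \emph{latency} and $D=d_M-d_m$ the \emph{jitter}.

A \emph{causal controller} is any rule that determines $u(k)$ from $x(0),\dots,x(k)$, the past inputs and the past delays. It \emph{stabilizes} \eqref{eq:plant} if, for every initial condition, $x(k)$ and $u(k)$ tend to zero uniformly over the delay sequences.

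An \emph{LTI controller} is a causal LTI system from $x$ to $u$ of any finite order. Static and dynamic output feedbacks are special cases. The closed loop is then $\xi(k+1)=\mathcal A_{d(k)}\xi(k)$, where $\xi$ stacks the plant and controller states together with enough past values of them, or of $u$, to determine $u(k-1),\dots,u(k-d_M)$. The controller is stabilizing if this switched system is uniformly asymptotically stable. A \emph{quadratic LKF} is a form $V=|\xi|_P^2$, with constant $P\succ0$, such that $\Delta V$ is negative definite for each value of $d(k)$. The usual functionals made of single and double sums, including the one in \cite{LimaMadeira}, are of this kind once a small weighted sum of squares of past values is added.

For a given plant and latency, let $D_{\rm C}$, $D_{\rm LTI}$ and $D_{\rm Q}$ be the suprema of the jitters for which there exists, respectively, a stabilizing causal controller, a stabilizing LTI controller, and an LTI controller with a quadratic LKF. Thus $D_{\rm Q}\leq D_{\rm LTI}\leq D_{\rm C}$.

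\begin{prob}\label{prob}
Determine how much smaller than $D_{\rm C}$ the margins $D_{\rm Q}$ and $D_{\rm LTI}$ can be, and find a convex design whose jitter is guaranteed to be comparable with $D_{\rm C}$.
\end{prob}

\section{Theoretical preliminaries}

This section collects the tools used in the main proofs.

\subsection{Factors and a theorem of the alternative}

A pair $(A_1,B_1)$ is a \emph{factor} of $(A,B)$ if $LA=A_1L$ and $B_1=LB$ for some real $L\neq0$ of full row rank. Then $Lx$ obeys \eqref{eq:plant} with matrices $(A_1,B_1)$ and the same $u$ and $d$. A factor is \emph{unstable} if all its eigenvalues have modulus at least one, and \emph{expansive} if $|A_1x|\geq|x|$ for all $x$. Expansive factors are unstable. If $(A,B)$ is stabilizable, every unstable factor has $B_1\neq0$.

\begin{lem}\label{lem:alt}
Let $f$ be a real polynomial. If no $Y\in\mathbb S_n^+$ and $R\in\mathbb S_m^+$ satisfy
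\begin{equation}\label{eq:alt}
A\big(Y+f(A)BRB^\T f(A)^\T-BRB^\T\big)A^\T\prec Y,
\end{equation}
then there is an expansive factor with $|f(A_1)b|\geq|b|$ for all $b\in\ran B_1$.
\end{lem}

\begin{proof}
The differences between the right and left sides of \eqref{eq:alt} form a convex cone that misses $\mathbb S_n^+$. Hence some nonzero $P\succeq0$ has nonpositive trace inner product with all of them. Put $Q=A^\T PA$. Letting $R\to0$ gives $Q\succeq P$, so $Q\neq0$ and $A^\T QA\succeq Q$. Letting $Y\to0$ gives $B^\T f(A)^\T Qf(A)B\succeq B^\T QB$. The preimage of $\ker Q$ under $A$ is contained in $\ker Q$ and has at least its dimension. The two are therefore equal, and $\ker Q$ is $A$-invariant. Writing $Q=L^\T L$ with $L$ of full row rank gives the factor.
\end{proof}

\subsection{Spectral restrictions imposed by jitter}

The determinant in the next lemma is the one familiar from data-rate theorems \citep{NairEvans}.

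\begin{lem}\label{lem:spec}
Suppose that a causal controller stabilizes \eqref{eq:plant} with jitter $D\geq1$. Then
\begin{enumerate}[(a)]
\item every eigenvalue $\lambda$ of $A$ with $|\lambda|\geq1$ satisfies $D|\arg\lambda|<\pi$;
\item every unstable factor satisfies $D\ln|\det A_1|\leq2\rank B_1$. In particular, $D\ln|\lambda|\leq2$ for the eigenvalues in (a).
\end{enumerate}
\end{lem}

\begin{proof}
Take the initial inputs equal to zero.

(a) A left eigenvector gives a scalar equation $\chi(k+1)=\lambda\chi(k)+a(k-d(k))$, where $a(k)$ is a linear function of $u(k)$. Suppose $D|\arg\lambda|\geq\pi$. The points $\lambda^{-d}$, $d_m\leq d\leq d_M$, then lie in no open half-plane bounded by a line through the origin. So $\sum_d\pi_d\lambda^{-d}=0$ for some probability vector $(\pi_d)$. The quantity
\[
p(k)=\chi(k)+\sum_d\pi_d\sum_{i=1}^d\lambda^{i-d-1}a(k-i)
\]
satisfies $p(k+1)-\lambda p(k)=a(k-d(k))-\sum_d\pi_da(k-d)$. The right side has $\pi$-average zero over the choices of $d(k)$. At each step, some choice therefore keeps $\operatorname{Re}(\lambda^{-k}p(k))$ from decreasing. If $\operatorname{Re}\chi(0)>0$, then $p(k)\not\to0$, a contradiction.

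(b) Suppose that $(A_1,B_1)$ violates the bound, and let $N=\lceil D/2\rceil$. Put $\hat u(j)=u(jN-\tau)$. Since $2N-1\leq D$, the delay can make the applied input equal to $\hat u(j)$ throughout $[jN,(j+1)N)$, or equal to $\hat u(j-1)$ throughout. Sampling every $N$ steps gives the pair $(A_1^N,\sum_{i<N}A_1^iB_1)$ with a delay in $\{0,1\}$. Every factor of this pair has a nonzero input matrix, since its state tends to zero. Choose one, written again as $(A,B)$, that maximizes $\alpha=|\det A|^{1/r}$, where $r=\rank B$. Only finitely many values occur, and $\alpha>e$.

Inequality \eqref{eq:alt} is infeasible for $f(A)=A/\alpha$. Indeed, with $W=ABRB^\T A^\T$ and $X=Y+\alpha^{-2}W$, it reads $AXA^\T\prec X+(1-\alpha^{-2})W$. Since $W\preceq\alpha^2X$ and $\rank W=r$, taking determinants would give $|\det A|^2<\alpha^{2r}$.

By Lemma~\ref{lem:alt} we may pass to a further factor, again written $(A,B)$ with $r=\rank B$, that is expansive and has $|Ab|\geq\alpha|b|$ on $\ran B$. At least $r$ singular values of $A$ are $\geq\alpha$, the others are $\geq1$, and their product is at most $\alpha^r$ by maximality. Consequently
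\[
A^\T A=I+(\alpha^2-1)\Pi,
\]
where $\Pi$ is the orthogonal projector onto $\ran B$.

Let $\hat x(j)$ be the state of this factor, $\zeta=(A-I)\hat x(j)+B\hat u(j-1)$ and $b=B(\hat u(j)-\hat u(j-1))$. According to the delay, the next value of $\zeta$ is $A(\zeta+b)$ or $A\zeta+b$. Put $U(\zeta)=|\zeta|^2+|\Pi\zeta|^2$, $y=\Pi\zeta$ and $y'=\Pi A\zeta$. Then
\begin{align*}
U(A(\zeta+b))-U(\zeta)&\geq\alpha^2|y+b|^2-2|y|^2,\\
U(A\zeta+b)-U(\zeta)&=(\alpha^2-2)|y|^2+|y'+2b|^2-2|b|^2 .
\end{align*}
Since $\alpha^2>7.3$, the first line is nonnegative if $|b|\geq1.6|y|$, and the second is nonnegative otherwise. The delay can thus keep $U$ from decreasing. As $A\neq I$, some initial state has $U>0$, which contradicts stabilization.

The last assertion follows by taking the factor of order one or two associated with $\lambda$.
\end{proof}

\subsection{A smoothing estimate}

\begin{lem}\label{lem:smooth}
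Let $T$ be an invertible Euclidean contraction with eigenvalues $t_i$. For all $N\geq1$ and all vectors $g$,
\[
|(I-T)T^Ng|\leq\Big(\max_i|1-t_i|+\sqrt{2N^{-1}\ln|\det T^{-1}|}\Big)|g| .
\]
\end{lem}

\begin{proof}
Choose a complex orthonormal basis in which $T$ is lower triangular, and let $T_0$ be its strictly lower triangular part. The leading blocks of $T$ are contractions, so $q_i(g)=\sum_{l\leq i}(|g_l|^2-|(Tg)_l|^2)\geq0$. We have
\[
q_i(g)=q_{i-1}(g)+|g_i|^2-|t_ig_i+(T_0g)_i|^2 ,
\]
where $q_{i-1}(g)$ and $(T_0g)_i$ do not depend on $g_i$. Minimizing over $g_i$ gives $|(T_0g)_i|^2\leq(1-|t_i|^2)q_{i-1}(g)$. The sum $\sum_{k\geq0}q_{i-1}(T^kg)$ telescopes and is at most $|g|^2$. Hence
\[
\sum_{k\geq0}|T_0T^kg|^2\leq\sum_i(1-|t_i|^2)|g|^2\leq2\ln|\det T^{-1}|\,|g|^2 .
\]
Choose $k\leq N$ for which the summand is smallest, and use $|(I-T)T^Ng|\leq|(I-T)T^kg|$.
\end{proof}

\subsection{Three known results}

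\begin{lem}\label{lem:known}
\begin{enumerate}[(a)]
\item \citep{Szarek} For independent uniform signs $\varepsilon_i$ and real $a_i$, $\E|\sum a_i\varepsilon_i|\geq(\frac12\sum a_i^2)^{1/2}$.
\item \citep{Rio} If $p\geq2$ and real $X,Y\in L^p$ satisfy $\E[Y\,|\,X]=0$, then $\|X+Y\|_p^2\leq\|X\|_p^2+(p-1)\|Y\|_p^2$.
\item \citep[generalized S-procedure;][]{IwasakiMeinsmaFu} Let $\Theta$ be Hermitian. Suppose that $\eta^*\Theta\eta<0$ for every complex $\eta\neq0$ such that $F_1\eta=\sigma F_2\eta$ for some $\sigma\in[-1,1]$. Then there are Hermitian $R\succ0$ and $G$ with
\[
\Theta+F_2^*RF_2-F_1^*RF_1+\ii(F_1^*GF_2-F_2^*GF_1)\prec0 .
\]
\end{enumerate}
\end{lem}

\section{Main results}

We give the design first, then its converse, and finally the plants on which the loss occurs.

\subsection{Controller design}

The design combines a predictor for the latency \citep{Artstein} with the small-gain description of the jitter in \cite{KaoLincoln}.

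\begin{thm}\label{thm:design}
Let $\delta\geq0$ be an integer and $F=(A-I)A^\tau$. Suppose that $Y\in\mathbb S_n^+$ and $R\in\mathbb S_m^+$ satisfy
\begin{equation}\label{eq:lmi}
A\big(Y+\delta^2FBRB^\T F^\T-BRB^\T\big)A^\T\prec Y,
\end{equation}
and put $Z=Y+ABRB^\T A^\T$. Then, for $\nu<1$ close enough to $1$, the LTI controller
\begin{equation}\label{eq:pred}
\begin{aligned}
p(k)&=A^\tau x(k)+\textstyle\sum_{i=1}^\tau A^{i-1}Bu(k-i),\\
\zeta(k)&=(A-\nu I)p(k)+\nu Bu(k-1),\\
u(k)&=\nu u(k-1)-RB^\T A^\T Z^{-1}A\zeta(k)
\end{aligned}
\end{equation}
stabilizes \eqref{eq:plant} for $\tau\leq d(k)\leq\tau+\delta$, and the closed loop has a quadratic LKF.
\end{thm}

\begin{proof}
Put $w(k)=u(k-d(k))-u(k-\tau)$, $v(k)=u(k)-\nu u(k-1)$ and $F_\nu=(A-\nu I)A^\tau$. For any input sequence, $p(k+1)=Ap(k)+Bu(k)+A^\tau Bw(k)$, and so
\begin{equation}\label{eq:zeta}
\zeta(k+1)=A(\zeta(k)+Bv(k))+F_\nu Bw(k).
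\end{equation}
Fix $\delta_1>\delta$ for which \eqref{eq:lmi} still holds. For $\nu<1$ near $1$, the matrix $X=Y+\delta_1^2F_\nu BRB^\T F_\nu^\T$ satisfies $AXA^\T\prec Z$, that is, $A^\T Z^{-1}A\prec X^{-1}$. We may also assume that $2\delta<(1+\nu)\delta_1$ and that $\nu$ is not an eigenvalue of $A$.

Under \eqref{eq:pred}, $A(\zeta+Bv)=YZ^{-1}A\zeta$. The definitions of $X$ and $Z$ give
\[
|\zeta(k+1)|^2_{X^{-1}}\leq|YZ^{-1}A\zeta|^2_{Y^{-1}}+\delta_1^{-2}|w|^2_{R^{-1}}
=|A\zeta|^2_{Z^{-1}}-|v|^2_{R^{-1}}+\delta_1^{-2}|w|^2_{R^{-1}} .
\]
Thus \eqref{eq:zeta} is strictly dissipative with storage $|\zeta|_{X^{-1}}^2$. If $w=0$, then $\zeta$, $u$, $p$ and $x(k+\tau)=p(k)$ tend to zero, so the nominal loop is stable.

Let $\eta(k)=u(k)-u(k-1)$. The filter from $v$ to $\eta$ has gain $2/(1+\nu)$. Hence the gain from $w$ to $\delta\eta$, in the norm $|\cdot|_{R^{-1}}$, is less than one. By the strict bounded real lemma, there is a positive definite quadratic form $V_0(\xi)$ with $\Delta V_0\leq-\epsilon|\xi|^2+|w|_{R^{-1}}^2-\delta^2|\eta|_{R^{-1}}^2$ for some $\epsilon>0$. Since $w(k)=-\sum_{i=\tau}^{d(k)-1}\eta(k-i)$, the Cauchy-Schwarz inequality shows that
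\[
V(k)=V_0(\xi(k))+\delta\sum_{i=\tau}^{\tau+\delta-1}\sum_{l=k-i}^{k-1}|\eta(l)|_{R^{-1}}^2
\]
satisfies $\Delta V\leq-\epsilon|\xi|^2$.
\end{proof}

\subsection{A converse valid for all causal controllers}

\begin{thm}\label{thm:converse}
Suppose that a causal controller stabilizes \eqref{eq:plant} with jitter $D\geq1$. Then \eqref{eq:lmi} is feasible for every integer
\[
0\leq\delta\leq\frac{D}{200\sqrt{m+\ln(d_M/D)}} .
\]
\end{thm}

The proof turns infeasibility of the LMI into a randomized delay. The delay follows a noisy costate $\psi$, and the noise is increased whenever the controller could profit from the current value of $\psi$.

\begin{proof}
Assume that \eqref{eq:lmi} is infeasible.

\emph{Step 1: reduction.} Apply Lemma~\ref{lem:alt} with $f(A)=\delta F$, and replace the matrix $L$ of the factor by $A_1^\tau L$. Write $(A,B)$ and $x$ for the resulting factor and its state. Then $T=A^{-1}$ is a contraction, and
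\begin{equation}\label{eq:cert}
\delta|(A-I)Bv|\geq|v|_\circ:=|T^\tau Bv|\qquad\text{for all }v\in\reals^m .
\end{equation}
Since $B\neq0$, this forces $\delta\geq1$ and $A\neq I$. Hence $D\geq200$, and $N=\lfloor D/3\rfloor\geq0.33D$. Put $h=\tau+N$.

By Lemma~\ref{lem:spec}, the eigenvalues of $T$ are within $(\pi+2)/D$ of $1$, and $\ln|\det A|\leq2m/D$. By Lemma~\ref{lem:smooth}, the norm of $(I-T)T^N$ is at most $9\sqrt m/D\leq1/(2\delta)$. For $b=(A-I)Bv$ we have $T^{h+1}b=(I-T)T^NT^\tau Bv$. Together with \eqref{eq:cert}, this gives
\begin{equation}\label{eq:fresh}
|b|^2-|T^lb|^2\geq\frac{|v|_\circ^2}{2\delta^2}\qquad\text{for all }l\geq h+1 .
\end{equation}

\emph{Step 2: the costate.} Let $E=(I-T^\T T)^{1/2}$, and let $\varepsilon(0),\varepsilon(1),\dots$ be vectors of independent uniform signs. Let $\mathcal F_k$ be generated by $\varepsilon(0),\dots,\varepsilon(k-1)$. Choose $x(0)$ and a unit vector $\psi(0)$ with $\psi(0)^\T(A-I)x(0)=1$. With $t_j=jN$ for $j\geq0$ and $\kappa=4\delta/N$, define recursively
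\begin{align*}
\psi(k+1)&=T^\T\psi(k)+s(k)E\varepsilon(k),\\
s(k)&=\kappa\max\{S_j:\ t_j\leq k<t_j+h+N\},\\
S_j&=\max\{\tfrac12|\psi(t_j)^\T(T^N+T^{2N})a|:\ a\in\ran(T^\tau B),\ |a|=1\}.
\end{align*}
Both $\psi(k)$ and $s(k)$ are $\mathcal F_k$-measurable. We claim that $\sup_k\E|\psi(k)|<\infty$.

Let $p=\ln(4\cdot5^md_M/D)$, so that $2\leq p\leq3(m+\ln(d_M/D))$. For $|a|\leq1$,
\[
\psi(k)^\T a=\psi(0)^\T T^ka+\sum_{i<k}s(i)\,\varepsilon(i)^\T ET^{k-1-i}a,\qquad\sum_{l\geq0}|ET^la|^2\leq1 .
\]
Applying Lemma~\ref{lem:known}(b) to one sign at a time gives
\begin{equation}\label{eq:moment}
\|\psi(k)^\T a\|_p^2\leq1+p\max_{i<k}\|s(i)\|_p^2 .
\end{equation}
The unit sphere of $\ran(T^\tau B)$ has a $\frac12$-net with at most $5^m$ points, and $S_j$ is at most twice the maximum over this net. At most $\tau/N+3\leq4d_M/D$ indices $j$ enter $s(k)$. So $s(k)$ is at most $2\kappa$ times a maximum of at most $e^p$ variables $|\psi(t)^\T a|$ with $t\leq k$ and $|a|\leq1$. Therefore
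\[
\|s(k)\|_p^2\leq4e^2\kappa^2\Big(1+p\max_{i<k}\|s(i)\|_p^2\Big).
\]
Since $\kappa\leq12.2\,\delta/D$, the hypothesis on $\delta$ gives $4e^2\kappa^2p<\frac12$. By induction $\|s(k)\|_p$ is bounded, and \eqref{eq:moment} proves the claim.

\emph{Step 3: the delay.} Take zero initial inputs, and put $v_j=u(t_j)-u(t_j-N)$. For $k<h$ let $d(k)=h$, so that the applied input is zero. For $k$ in the window $W_j=[t_j+h,t_j+h+N)$ put
\[
X_k=\psi(k+1)^\T(A-I)Bv_j .
\]
Apply $u(t_j)$ at time $k$ if $X_k>0$, and $u(t_j-N)$ otherwise. These delays lie in $[h,h+2N-1]\subset[d_m,d_M]$. By causality, $x(k)$ and $u(k)$ are $\mathcal F_k$-measurable.

The input applied at $k\in W_j$ is $\sum_{i<j}v_i$, plus $v_j$ when $X_k>0$. Since $\E[\psi(k+1)|\mathcal F_k]=T^\T\psi(k)$, the quantity $\E[\psi(k)^\T(A-I)x(k)]$ equals $1$ for $k\leq h$. Its increment at $k\in W_j$ is
\[
\E X_k^++\sum_{i<j}\E\big[\psi(k+1)^\T(A-I)Bv_i\big]
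=\E X_k^++\sum_{i<j}\E\big[(\psi(k)-\psi(k+1))^\T Bv_i\big].
\]
Sum over $k<K$, where $K=t_J+h+N$. The last terms telescope, and we obtain
\begin{equation}\label{eq:identity}
\E\big[\psi(K)^\T\big((A-I)x(K)+Bu(t_J)\big)\big]
=1+\sum_{j=0}^J\E\Big[\sum_{k\in W_j}X_k^++\psi(t_j)^\T T^{h+N}Bv_j\Big].
\end{equation}

\emph{Step 4: every summand is nonnegative.} Let $\E_j$ denote expectation given $\mathcal F_{t_j}$. We have $X^+=(|X|+X)/2$ and $\sum_{k\in W_j}\E_jX_k=\psi(t_j)^\T(T^h-T^{h+N})Bv_j$. So the conditional expectation of the $j$th bracket in \eqref{eq:identity} is
\begin{equation}\label{eq:bracket}
\frac12\sum_{k\in W_j}\E_j|X_k|+\frac12\psi(t_j)^\T(T^h+T^{h+N})Bv_j
\ \geq\ \frac12\sum_{k\in W_j}\E_j|X_k|-S_j|v_j|_\circ .
\end{equation}
Fix $k\in W_j$ and let $b=(A-I)Bv_j$. Given $\mathcal F_{t_j}$,
\[
X_k=\text{const}+\sum_{i=t_j}^ks(i)Z_i,\qquad Z_i=\varepsilon(i)^\T ET^{k-i}b,
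\]
and every $s(i)$ in this sum is at least $\kappa S_j$. Replace $s(k),s(k-1),\dots,s(t_j)$ by $\kappa S_j$, in this order. No replacement increases $\E_j|X_k|$: when $s(i)$ is replaced, the expectation given $\mathcal F_i$ is a convex and even function of $s(i)$. Dropping the constant does not increase it either, because the remaining sum is symmetric. Lemma~\ref{lem:known}(a) and \eqref{eq:fresh} now give
\[
\E_j|X_k|\geq\frac{\kappa S_j}{\sqrt2}\big(|b|^2-|T^{k+1-t_j}b|^2\big)^{1/2}
\geq\frac{\kappa S_j|v_j|_\circ}{2\delta}=\frac{2S_j|v_j|_\circ}{N}.
\]
Thus \eqref{eq:bracket} is nonnegative, and the right side of \eqref{eq:identity} is at least $1$. The left side tends to zero as $J\to\infty$, by Step 2 and the uniform convergence of $x$ and $u$. This is a contradiction.
\end{proof}

Since $d_M/D\leq1+d_m$, Theorems~\ref{thm:design} and~\ref{thm:converse} combine as follows.

\begin{cor}\label{cor}
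Let $D_{\rm LMI}$ be the supremum of the integers $\delta\geq0$ for which \eqref{eq:lmi} is feasible. Then
\[
D_{\rm LMI}\leq D_{\rm Q}\leq D_{\rm LTI}\leq D_{\rm C}\leq200\sqrt{m+\ln(1+d_m)}\;(D_{\rm LMI}+1).
\]
\end{cor}

\subsection{Plants on which the loss occurs}

\begin{thm}\label{thm:examples}
For every integer $D\geq1$, each of the following holds for some controllable plant and some latency with $\ln d_m=O(D)$.
\begin{enumerate}[(i)]
\item $m=O(D^2)$, a linear periodic controller stabilizes the plant with jitter $D$, and $D_{\rm Q}=0$.
\item $m=O(D^4)$, a nonlinear periodic controller stabilizes the plant with jitter $D$, and $D_{\rm LTI}=0$.
\end{enumerate}
\end{thm}

On the plants in (i), the last inequality of Corollary~\ref{cor} is attained up to an absolute constant, even with $D_{\rm Q}$ in place of $D_{\rm LMI}$.

The proof uses two lemmas. The first concerns an LTI controller and $d(k)\in\{\tau,\tau+1\}$. With $v(k)=u(k)-u(k-1)$, we can write
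\begin{equation}\label{eq:mid}
u(k-d(k))=\tfrac12\big(u(k-\tau)+u(k-\tau-1)\big)+w(k),\qquad w(k)=\tfrac12\sigma(k)v(k-\tau),
\end{equation}
where $\sigma(k)=\pm1$. Let $H(z)$ be the strictly proper closed-loop transfer matrix from $w$ to $v$, with $w$ regarded as a free input. Solutions are affine in each $\sigma(k)$, so uniform exponential stability for $\sigma(k)=\pm1$ extends to $\sigma(k)\in[-1,1]$. In particular, the nominal loop $\sigma=0$ is stable whenever the controller is stabilizing.

\begin{lem}\label{lem:norm}
If an LTI controller is stabilizing for jitter $1$, there is a norm on $\complexes^m$ in which the operator norm of $H(z)$ is at most $30$ for all $|z|\geq e^{1/\tau}$. If the closed loop has a quadratic LKF, the norm can be taken of the form $|\cdot|_R$.
\end{lem}

\begin{proof}
By the maximum principle it suffices to treat $|z|=e^{1/\tau}$. We allow complex signals and write $H*w$ for the response to $w$ from rest. For a finitely supported signal $w_0$ and a sequence $\sigma$ in $[-1,1]$, let $w$ be the solution from rest of
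\begin{equation}\label{eq:loop}
w(k)=w_0(k)+\tfrac12\sigma(k)(H*w)(k-\tau).
\end{equation}
Put $\mathcal N(w_0)=\sup_\sigma\sup_k|w(k)|$. By stability this is finite. It is a shift-invariant norm, since $w$ and $w_0$ have the same first nonzero sample.

Let $w_0$ be supported in $[0,\tau)$, and let $v_0=H*w_0$. We claim that
\begin{equation}\label{eq:window}
\mathcal N(cv_0)\leq4\mathcal N(w_0)
\end{equation}
for every scalar sequence $c$ with $|c|\leq1$ supported in an interval $[t,t+\tau)$. As $v_0$ vanishes at negative times, we may assume $t\geq0$. Suppose first that $c$ is real, and fix any sequence $\sigma'$ in $[-1,1]$. Let $\sigma_\pm(k)$ equal $0$ for $k<t+\tau$, equal $\pm c(k-\tau)$ for $t+\tau\leq k<t+2\tau$, and equal $\sigma'(k)$ afterwards. The corresponding solutions $w_\pm$ agree before $t+\tau$ and equal $\pm\frac12(cv_0)(k-\tau)$ on the middle interval. So $w_+-w_-$ solves \eqref{eq:loop} for $\sigma'$, with forcing $(cv_0)(k-\tau)$. This gives $\mathcal N(cv_0)\leq2\mathcal N(w_0)$. Splitting a complex $c$ into real and imaginary parts proves \eqref{eq:window}.

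For $a\in\complexes^m$, let $\|a\|_\diamond$ be the supremum of $\mathcal N(ca)$ over scalar sequences $c$ with $|c|\leq1$ supported in $[0,\tau)$. Take $w_0(k)=z^ka$ on $[0,\tau)$. Then $\mathcal N(w_0)\leq e\|a\|_\diamond$ and
\begin{equation}\label{eq:transform}
\sum_{l\geq1}z^{-l}v_0(l)=\tau H(z)a .
\end{equation}
For $c$ as above, it follows that $\tau c(k)H(z)a=\sum_{t>-\tau}z^{-t}\,c(k)z^{-k}v_0(k+t)$. Since $\sum_{t>-\tau}|z|^{-t}\leq e\tau$, inequality \eqref{eq:window} gives $\|H(z)a\|_\diamond\leq4e^2\|a\|_\diamond\leq30\|a\|_\diamond$.

Suppose now that $V$ is a quadratic LKF. By convexity, $\Delta V$ is negative definite for every $\sigma\in[-1,1]$. Apply Lemma~\ref{lem:known}(c) to $\Delta V$ as a form in $\eta=(\xi,w)$, with $F_1\eta=w(k)$ and $F_2\eta=v(k-\tau)/2$. Sum the resulting inequality along the nominal response to the same $w_0$. The terms containing $G$ vanish, because $w_0(k)$ and $v_0(k-\tau)$ have disjoint supports. Hence $\sum|v_0|_R^2\leq4\sum|w_0|_R^2\leq4e^2\tau|a|_R^2$. Since $\sum_{l\geq1}|z|^{-2l}\leq\tau/2$, the Cauchy-Schwarz inequality in \eqref{eq:transform} gives $|H(z)a|_R\leq\sqrt2\,e|a|_R$.
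\end{proof}

The second lemma stores a family of matrices in a plant, one at each frequency. Its data are a norm $\|\cdot\|$ on $\complexes^m$ that is invariant under complex conjugation, real matrices $B_1,\dots,B_r$ of full row rank with $m$ columns, and real square matrices $M_1,\dots,M_r$. We assume that $M_j^2=0$ and that $M_j$ is a contraction for the quotient norm
\[
\|\chi\|_{(j)}=\min\{\|c\|:\ B_jc=\chi\}.
\]
A \emph{lifting} of $M_j$ is a matrix $X_j\in\complexes^{m\times m}$ with $B_jX_j=M_jB_j$.

\begin{lem}\label{lem:embed}
For such data and any integer $D\geq1$, there are a controllable real plant with $m$ inputs and a latency with $\ln\tau=O(D+\ln r)$ that have the following properties.
\begin{enumerate}[(a)]
\item A periodic controller stabilizes the plant with jitter $D$. It is linear if all $B_j=I$.
\item If an LTI controller is stabilizing for jitter $1$, then there are liftings $X_1,\dots,X_r$ and a norm on $\complexes^m$ in which they all have operator norm at most $2000D$. If the closed loop has a quadratic LKF, this norm can be taken of the form $|\cdot|_R$.
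\end{enumerate}
\end{lem}

\begin{proof}
\emph{The plant.} Let $\ell=\lceil(re^D)^K\rceil$, where $K$ is a large absolute constant, and set
\[
\tau=\ell^2,\quad g=\frac1{16D},\quad n_j=j+2rj^2,\quad\omega_j=\frac{2\pi n_j}\ell,\quad\beta_j=\ln\frac g{\omega_j},\quad\lambda_j=e^{\ii\omega_j+\beta_j/\tau}.
\]
By taking $K$ large, we ensure that $\ell>2n_r$, that $1+240/g\leq\beta_j\leq\ln\ell$, and that $\epsilon=D^2r^4\ell^{-1}\ln\ell$ is below any prescribed absolute constant.

The sum $n_i+n_j$ determines $i+j$, through its residue modulo $2r$. It therefore determines $i^2+j^2$, and so $\{i,j\}$. Equivalently, the differences $n_j-n_i$ with $i\neq j$ are distinct.

The plant has complex states $x_j$, regarded as pairs of real vectors, and a real input:
\[
x_j(k+1)=A_jx_j(k)+B_ju(k-d(k)),\qquad A_j=\lambda_j(I+M_j/\tau),\qquad j=1,\dots,r .
\]
The numbers $\lambda_j,\bar\lambda_j$ are distinct and each $B_j$ has full row rank, so the plant is controllable. Since $M_j^2=0$, we have $A_j^k=\lambda_j^k(I+kM_j/\tau)$ for all integers $k$. Put $F_j=(A_j-I)A_j^\tau$. In the operator norm induced by $\|\cdot\|_{(j)}$,
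\begin{equation}\label{eq:approx}
\|A_j^k-e^{\ii\omega_jk}I\|=O(\ell^{-1}\ln\ell)\quad(|k|\leq\ell),\qquad\|F_j\|\leq2g(1+O(\epsilon)).
\end{equation}

\emph{Proof of (a).} Let $\zeta_j$ be the components of the vector $\zeta$ in \eqref{eq:pred} with $\nu=1$. Thus \eqref{eq:zeta} holds with $v(k)=u(k)-u(k-1)$. Divide time into frames $[l\ell,(l+1)\ell)$, and let $u=0$ in frame $0$. At the start of each frame $l\geq1$, choose $c_j(l)\in\complexes^m$ of least norm $\|\cdot\|$ with $B_jc_j(l)=\zeta_j(l\ell)$. Then apply
\begin{equation}\label{eq:frame}
v(l\ell+k)=-\frac1\ell\sum_{i=1}^r\Big(e^{\ii\omega_ik}c_i(l)+e^{-\ii\omega_ik}\overline{c_i(l)}\Big),\qquad0\leq k<\ell .
\end{equation}
These increments sum to zero, so $u$ returns to zero at the end of every frame. Put $\rho(l)=(\sum_j\|c_j(l)\|^2)^{1/2}$. Fix $l\geq\ell+2$, and let $\bar\rho$ be the largest of $\rho(l)$, $\rho(l-\ell)$ and $\rho(l-\ell-1)$. By \eqref{eq:zeta},
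\begin{equation}\label{eq:step}
A_j^{-\ell}\zeta_j((l+1)\ell)=\Big[\zeta_j(l\ell)+\sum_{k=0}^{\ell-1}A_j^{-k}B_jv(l\ell+k)\Big]+F_jA_j^{-1}\sum_{k=0}^{\ell-1}A_j^{-k}B_jw(l\ell+k).
\end{equation}
The bracket vanishes if $A_j^{-k}$ is replaced by $e^{-\ii\omega_jk}$. By \eqref{eq:approx}, making this replacement in both sums causes an error $O(D\sqrt r\,\ell^{-1}\ln\ell)\bar\rho$.

Let $\theta(k)=d(l\ell+k)-\tau\in[0,D]$. Then $w(l\ell+k)=-\sum_{i=0}^{\theta(k)-1}v((l-\ell)\ell+k-i)$. Replace this by $-\theta(k)v((l-\ell)\ell+k)$. By \eqref{eq:frame}, the error is $O(D^2\omega_r\sqrt r/\ell)\bar\rho$ for each $k\geq D$, and $O(D\sqrt r/\ell)\bar\rho$ for each $k<D$. All the errors together, summed over $k$ and then in squares over $j$, amount to $O(\epsilon)\bar\rho$.

After these replacements, the last sum in \eqref{eq:step} is $B_jb_j$, where
\[
b_j=\sum_{i=1}^r\Big(\hat\theta(n_j-n_i)c_i(l-\ell)+\hat\theta(n_j+n_i)\overline{c_i(l-\ell)}\Big),\qquad\hat\theta(q)=\frac1\ell\sum_{k=0}^{\ell-1}\theta(k)e^{-2\pi\ii qk/\ell}.
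\]
By Parseval's identity, $\sum_{q\bmod\ell}|\hat\theta(q)|^2\leq D^2$. Modulo $\ell$, each nonzero difference $n_j-n_i$ occurs once and each sum at most twice. Treat the zero differences separately, and apply the triangle and Cauchy-Schwarz inequalities to the rest. This gives
\[
\Big(\sum_j\|b_j\|^2\Big)^{1/2}\leq(2+\sqrt2)D\bar\rho .
\]
This estimate holds for an arbitrary norm because the delay is scalar. From \eqref{eq:approx} and \eqref{eq:step} we conclude that
\[
\rho(l+1)\leq\big(7gD+O(\epsilon)\big)\bar\rho\leq\tfrac12\bar\rho .
\]
So $\rho$, $u$ and $\zeta$ decay exponentially, uniformly in the delay. The same holds for $x$, since $F_j$ is invertible. If $B_j=I$ for all $j$, then $c_j=\zeta_j$ and the controller is linear.

\emph{Proof of (b).} Use the norm given by Lemma~\ref{lem:norm}. Put
\[
\varphi(z)=2z^\tau\frac{z-1}{z+1},\qquad S(z)=H(z)+\varphi(z)I .
\]
By \eqref{eq:mid}, the nominal transfer matrix from $w$ to $x_j$ is $(zI-A_j)^{-1}B_jS(z)/\varphi(z)$. It is analytic at $\lambda_j$, since $|\lambda_j|>1$. Hence $(zI-A_j)^{-1}B_jS(z)$ has zero residue there, which means
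\[
B_jS(\lambda_j)+M_jB_j\,\frac{\lambda_j}\tau S'(\lambda_j)=0 .
\]
We have $|\varphi(\lambda_j)|=g(1+O(\epsilon))$, and
\[
\frac{\lambda_j}\tau\varphi'(\lambda_j)=\varphi(\lambda_j)\Big(1+\frac{2\lambda_j}{\tau(\lambda_j^2-1)}\Big)
\]
has modulus at least $g/2$. Cauchy's estimate on the disc of radius $|\lambda_j|-e^{1/\tau}$ about $\lambda_j$ bounds the norm of $(\lambda_j/\tau)H'(\lambda_j)$ by $60/(\beta_j-1)\leq g/4$. So $(\lambda_j/\tau)S'(\lambda_j)$ has an inverse of norm at most $4/g$, while $S(\lambda_j)$ has norm at most $31$. Therefore
\[
X_j=-S(\lambda_j)\big[(\lambda_j/\tau)S'(\lambda_j)\big]^{-1}
\]
is a lifting of $M_j$, of norm at most $124/g\leq2000D$.
\end{proof}

It remains to choose the data. Part (i) uses the gap between general and Euclidean norms studied by \cite{AndoShih}. Part (ii) uses $\ell_1$ minimization over two incoherent bases, as in \cite{DonohoHuo}, and a trace argument of the kind used to bound projection constants.

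\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Let $s$ be a power of two, and let $W$ be the Sylvester-Hadamard matrix of order $s$. It is symmetric, has entries $\pm1$, and satisfies $W^2=sI$. Write $W_j$ for its rows and $e_i$ for the standard basis of $\reals^s$.

(i) Take the least such $s$ with $\sqrt s>2000D$. Let $m=2s$, with the $\ell_1$ norm and all $B_j=I$. As the matrices $M_j$, take the $r=2s^2$ square-zero contractions
\[
\begin{bmatrix}0&e_iW_j\\0&0\end{bmatrix},\qquad\begin{bmatrix}0&0\\e_iW_j&0\end{bmatrix},\qquad1\leq i,j\leq s .
\]
Each is its own unique lifting. Suppose that they all have norm at most $\gamma$ for some $|\cdot|_R$. A rank-one matrix $ab^\T$ with real $a,b$ has norm $|a|_R|b|_{R^{-1}}$. Let $\Pi_1,\Pi_2$ be the projectors onto the two groups of coordinates. Averaging the squared norms over $i$ and $j$ gives
\[
s\gamma^2\geq\tr(R\Pi_1)\tr(R^{-1}\Pi_2),\qquad s\gamma^2\geq\tr(R\Pi_2)\tr(R^{-1}\Pi_1).
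\]
Since $\tr(R\Pi_i)\tr(R^{-1}\Pi_i)\geq s^2$, multiplying yields $\gamma\geq\sqrt s>2000D$. By Lemma~\ref{lem:embed}(b), no LTI controller has a quadratic LKF for jitter $1$. Lemma~\ref{lem:embed}(a) supplies the linear periodic controller.

(ii) Take the least such $s$ with $\sqrt s>2(2000D)^2$. Let $Q=[\,I\ \ W/\sqrt s\,]$, with columns $a_1,\dots,a_{2s}$, and put $\|y\|_Q=\min\{\|c\|_{\ell_1}:Qc=y\}$. Let $m=3s$, and give $\complexes^{2s}\oplus\complexes^s$ the norm $\|(c,y)\|=\|c\|_{\ell_1}+\|y\|_Q$. Define row vectors $f_i=[\,0\ \ W_i\,]$ and $f_{s+i}=[\,W_i\ \ 0\,]$ for $1\leq i\leq s$. Then
\[
\sum_{i=1}^{2s}a_if_i=[\,\sqrt s\,I\ \ W\,]=\sqrt s\,Q .
\]
Let $r=2s+1$. For $i\leq2s$, take $B_i=I$ and $M_i(c,y)=(0,(f_ic)a_i)$. Take also $B_r(c,y)=(Qc,y)$ and $M_r(y',y)=(y,0)$. The quotient norm for $B_r$ is $\|y'\|_Q+\|y\|_Q$, and all the $M_i$ are square-zero contractions.

Consider any liftings. Then $X_i=M_i$ for $i\leq2s$. The block $\Gamma$ of $X_r$ that maps $\complexes^s$ into $\complexes^{2s}$ satisfies $Q\Gamma=I$. Hence
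\[
\sum_{i=1}^{2s}\tr(X_rX_i)=\sum_{i=1}^{2s}f_i\Gamma a_i=\sqrt s\,\tr(Q\Gamma)=s^{3/2}.
\]
Each $X_rX_i$ has rank at most one, so one of them has spectral radius at least $\sqrt s/2>(2000D)^2$. The liftings therefore cannot all have norm at most $2000D$ in a common norm. By Lemma~\ref{lem:embed}(b), no LTI controller is stabilizing for jitter $1$. Lemma~\ref{lem:embed}(a) supplies the controller for jitter $D$.

In both cases $r$ is polynomial in $D$, so $\ln\tau=O(D)$.
\end{proof}

\section{Numerical example}

The networked control benchmark used by \cite{LimaMadeira} has $d_m=1$ and\footnote{The $(2,1)$ entry of $A$ is printed there as $0.04231$. Sampling their continuous-time model gives $0.4231$, which we use.}
\[
A=\begin{bmatrix}0.6693&-0.0042\\0.4231&1.0501\end{bmatrix},\qquad B=\begin{bmatrix}0.1647\\0.0960\end{bmatrix}.
\]
Its only unstable eigenvalue is $a\approx1.04537$, so every expansive factor is scalar. By Lemma~\ref{lem:alt}, inequality \eqref{eq:lmi} is feasible whenever $\delta(a-1)a<1$, that is, for $\delta\leq21$. Theorem~\ref{thm:design} thus covers $1\leq d(k)\leq22$. The static designs of \cite{LimaMadeira} reach $d_M=19$ with output feedback and $d_M=21$ with state feedback, and the latter is raised to $22$ by a subsequent analysis.

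In the other direction, Lemma~\ref{lem:spec} gives $D\leq2/\ln a<46$. No causal controller reaches $d_M=47$. On this single-input plant, the convex design is thus within a factor $2.2$ of the true margin.

\section{Conclusion}

For plants with measured state and a common, arbitrarily varying input delay, one LMI determines the jitter achievable by causal control up to rounding and a factor $200\sqrt{m+\ln(1+d_m)}$. For latencies at most exponential in $m$, this gives the exact worst-case order $\sqrt m$ of the conservatism of LTI design with constant quadratic LKFs. Sharper summation inequalities or richer functionals of this class cannot reduce that order. LTI control itself can lose at least a factor of order $m^{1/4}$.

The impossibility results apply to output feedback as well, whereas the controllers constructed here use the state and have memory. We have not optimized the constants, and we do not know whether the logarithmic term is needed. The exact order of the loss of LTI control, which lies between $m^{1/4}$ and $m^{1/2}$ for the same range of latencies, also remains open.

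\end{document}
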